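# Minimax Analysis of Semi-Supervised Regression Near a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Lafferty and Wasserman (2007) argued that the manifold assumption does not explain the success of semi-supervised learning, since supervised estimators already attain the rate of the intrinsic dimension. We show that this conclusion changes when the manifold is seen through high dimensional noise, and we determine by how much. Let the covariates be points of a $\beta$-smooth, $d$-dimensional surface in $\mathbb{R}^D$ plus noise of size $\sigma$ in each direction, and let the mean response be an $s$-smooth function of the noiseless point, where $1<s\le\beta$. With $N$ covariates, of which $n$ are labeled, the minimax risk is of order

$$n^{-\frac{2s}{2s+d}}+\sigma^2+\left(\frac{\sigma^4D}{N}\right)^{\gamma},\qquad \gamma=\min\left\{\frac12,\ \frac{2(\beta+s-1)}{4\beta+d}\right\},$$

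truncated at one. The constants do not depend on $D$. The bounds match up to constants when $d<4(s-1)$, and up to a logarithmic factor in the last term otherwise. We assume nothing about the reach of the surface or the sampling density, and the noise law is unknown. If the surface is well separated from itself and every part is sampled, then $\gamma$ improves to $1$ and a spectral method is optimal.

## 1 Introduction

We are given covariates $X_1,\ldots,X_N\in\mathbb{R}^D$, the first $n$ of which carry responses $Y_i$, and we wish to estimate $m(x)=\mathbb{E}(Y\mid X=x)$. A common argument for using the unlabeled points is that high dimensional data lie near a low dimensional manifold. Lafferty and Wasserman (2007), building on Bickel and Li (2007), examined this argument with minimax theory. They found that on a $d$-dimensional manifold the labeled data alone give the $d$-dimensional rate. They also remarked that real data will seldom lie exactly on a manifold, and they asked how the two sample sizes interact. We take up these points under the following assumptions, which are made precise in Section 2.

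> **Noisy Manifold Assumption (NM):** $X=Z+\xi$, where $Z$ lies on a smooth $d$-dimensional surface and $\xi$ is centered noise of size at most $\sigma$ in each direction. The mean of $Y$ is a smooth function of $Z$.

> **Separation Assumption (SEP):** Different parts of the surface stay apart, and every part is sampled.

The noise vector can have length $\sigma\sqrt D$, which may far exceed the diameter of the surface even when $\sigma$ is small. We prove the following.

1. Under NM, the minimax risk is the expression in the abstract. The ambient dimension enters only through $\sigma^4D/N$, so its entire cost can be paid with unlabeled data. The exponent $\gamma$ has an elbow at $d=4(s-1)$.

2. If $\sigma^2D\le1$, unlabeled data improve the risk by at most a constant factor, as Lafferty and Wasserman concluded. If $\sigma^4D\ge n$, every supervised estimator has worst case risk bounded away from zero. Yet for small $\sigma$, enough unlabeled data restore the noiseless rate.

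3. Under NM and SEP, the last term becomes $\sigma^4D/N$. Thus separation, which has no effect on the noiseless rate, reduces the required unlabeled sample size by a polynomial factor.

Supervised estimators with intrinsic rates are known for data on a low dimensional set (Kpotufe, 2011), or in a tube narrower than the reach (Cloninger and Klock, 2021; Wu and Maggioni, 2026). Kim and Kim (2026) give semi-supervised upper bounds for noisy covariates in terms of the full length of the perturbation. Singh et al. (2008), Niyogi (2013) and Azizyan et al. (2013) prove gains from unlabeled data when the regression function may change abruptly across narrow gaps. Here the function is smooth on all of $\mathbb{R}^D$, and the gain is due to the noise. As in those papers, the gain is a finite sample statement; it appears when $\sigma$ and $D$ may depend on $n$.

Landa and Cheng (2022) recover manifold geometry under high dimensional noise when individual inner products are accurate, which requires $\sigma^4D$ to be small. Regression and distance recovery in latent position graphs are studied by Acharyya et al. (2023), Gjorgjevski et al. (2024) and Huang et al. (2026). The closest results concern Gaussian mixtures, where the quantity $\sigma^4D/N$ is familiar (Ndaoud, 2022). Even et al. (2024) show that $K$ balanced clusters can be partially recovered once their squared separation is of order $\sigma^2\log K+\sqrt{\sigma^4DK\log K/N}$. Our Lemmas 1 and 2 adapt their $K$-means viewpoint to curved pieces. This does not by itself give the regression rate, because the latent points cannot be recovered with squared error below order $(\sigma^4D/N)^{2\beta/(4\beta+d)}$ in the example of Section 4. Reaching the larger exponent $\gamma$ requires the multiscale correction of Section 3.3.

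Our concern is the statistical limit. The estimator for NM is an exhaustive search, while the estimator for SEP runs in polynomial time.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm or for cardinality, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For $\alpha>0$ let $k=\lceil\alpha\rceil-1$. The norm $\|g\|_{C^\alpha}$ is the largest of the suprema of the derivatives of $g$ of orders $0,\ldots,k$ and the $(\alpha-k)$-Hölder constant of the $k$th derivative. Derivatives are measured in their operator norms as multilinear maps. Taylor's theorem and the chain rule then hold with constants free of $D$.

Fix $d\ge1$ and $1<s\le\beta$. Let $D>d$, $0<\sigma\le1$ and $N\ge n\ge1$ be arbitrary. The data come from independent copies of a triple $(U,\xi,Y)\in[0,1]^d\times\mathbb{R}^D\times[-1,1]$. Assumption NM says that

$$Z=\phi(U),\qquad X=Z+\xi,\qquad \mathbb{E}(Y\mid U,\xi)=f(Z),\tag{1}$$

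where $\phi:[0,1]^d\to\mathbb{R}^D$ and $f:\mathbb{R}^D\to\mathbb{R}$, and

$$\|\phi\|_{C^\beta}\le1,\qquad\|f\|_{C^s}\le1,\qquad \mathbb{E}\big(e^{\langle v,\xi\rangle}\mid U\big)\le e^{\sigma^2|v|^2/2}\quad\text{for all }v.\tag{2}$$

The law of $U$ is arbitrary, and $\phi$ need not be injective. The noise may depend on $U$ and may have dependent coordinates. All of these objects are unknown.

We observe $X_1,\ldots,X_N$ and $Y_1,\ldots,Y_n$, so supervised learning is the case $N=n$. For an independent query $X=Z+\xi$, define

$$R=\inf_{\widehat m}\sup\mathbb{E}\big(\widehat m(X)-m(X)\big)^2,\qquad \overline R=\inf_{\widehat m}\sup\mathbb{E}\big(\widehat m(X)-f(Z)\big)^2,\tag{3}$$

where the suprema are over all models satisfying NM. Since $m(X)=\mathbb{E}(f(Z)\mid X)$, every estimator satisfies

$$\mathbb{E}\big(\widehat m(X)-f(Z)\big)^2=\mathbb{E}\big(\widehat m(X)-m(X)\big)^2+\mathbb{E}\big(m(X)-f(Z)\big)^2.\tag{4}$$

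Let $\gamma$ be as in the abstract, and put

$$\rho_n=n^{-\frac{2s}{2s+d}},\qquad \nu=\min\left\{1,\frac{\sigma^4D}{N}\right\},\qquad L=\begin{cases}1&\text{if }d<4(s-1),\\ \log^5(e/\nu)&\text{if }d=4(s-1),\\ \log(e/\nu)&\text{if }d>4(s-1).\end{cases}$$

The positive constants $c$ and $C$ depend only on $(d,s,\beta)$ and may change from line to line.

## 3 A Semi-Supervised Estimator

**Theorem 1.** *Under NM,*

$$R\le\overline R\le C\big(\rho_n+\sigma^2+(\nu L)^\gamma\big).\tag{5}$$

The estimator first assigns coordinates in $[0,1]^d$ to all the points, without looking at the labels. It then regresses the labels on these coordinates.

### 3.1 Fitting the Surface

Add the query to the sample and put the $M=N+1$ points in uniformly random order. Averaging over the order removes this randomization without increasing the risk. Let $\mathbf X,\mathbf Z,\Xi$ be the $M\times D$ matrices with rows $X_i,Z_i,\xi_i$. Let $H$ be $\mathbf X\mathbf X^T$ with its diagonal set to zero, as in Ndaoud (2022) and Abbe et al. (2022). For a set $S$ of indices, $\mathbf Z_S$ is the corresponding set of rows and $H_S$ is the principal submatrix. For an orthogonal projection $P$, write $P^\perp=\mathrm{Id}-P$.

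Let $Q$ be the dimension of the space of polynomials of degree less than $\beta$ in $d$ variables, and define

$$\ell(x)=x\log(eM/x),\qquad \eta_\lambda(S)=2Q+\lambda\Big(\ell(|S|)+\sqrt{D\,\ell(|S|)}\Big).$$

A *candidate* is a matrix $\mathbf Z'$ with rows $Z_i'=\phi'(u_i')$, where $\|\phi'\|_{C^\beta}\le1$ and $u_i'\in[0,1]^d$. Put $\tau_i'=2\langle Z_i',X_i\rangle-|Z_i'|^2$. The *misfit* $\lambda(\mathbf Z')$ is the least $\lambda\ge0$ such that

$$\Big|a^TH_Sa-|a^T\mathbf Z_S'|^2\Big|\le\tfrac12|a^T\mathbf Z_S'|^2+\eta_\lambda(S),\tag{6}$$

$$\Big|\sum_{i\in S}\tau_i'-\mathrm{tr}(PH_S)-\|P^\perp\mathbf Z_S'\|_F^2\Big|\le\tfrac12\|P^\perp\mathbf Z_S'\|_F^2+\eta_\lambda(S)\tag{7}$$

for every nonempty $S$, every unit vector $a\in\mathbb{R}^S$, and every orthogonal projection $P$ on $\mathbb{R}^S$ of rank at most $Q$.

Let $\widehat{\mathbf Z}$, with rows $\widehat\phi(\widehat u_i)$, minimize the misfit. A measurable minimizer exists, because the misfit is continuous and the Hölder ball is compact in the uniform norm.

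**Lemma 1.** *The true configuration satisfies $\mathbb{E}\lambda(\mathbf Z)\le C\sigma^2$.*

*Proof.* Condition on the $U_i$. Let $W$ be $\Xi\Xi^T$ with zero diagonal. For the true configuration $\tau_i=|Z_i|^2+2\langle Z_i,\xi_i\rangle$, and

$$H=\mathbf Z\mathbf Z^T+\mathbf Z\Xi^T+\Xi\mathbf Z^T+W-\mathrm{diag}(\tau).\tag{8}$$

Let $\Pi_S$ project onto the row space of $\mathbf Z_S$. Let $F_S$ be the residual of the rank $Q$ truncated singular value decomposition of $\mathbf Z_S$. Put

$$\alpha_S=\|\Xi_S\Pi_S\|,\qquad\alpha_S'=|\langle F_S,\Xi_S\rangle|/\|F_S\|_F,$$

with $0/0=0$. We claim that, for every $x>0$, outside an event of probability $6\cdot81^{|S|}e^{-x}$,

$$\alpha_S^2+\alpha_S'^2\le C\sigma^2x\qquad\text{and}\qquad\|W_S\|\le C\sigma^2\big(x+\sqrt{Dx}\big).\tag{9}$$

Every linear functional of $\Xi$ with unit Frobenius norm is $\sigma$-sub-Gaussian. This handles $\alpha_S'$. It also handles $\alpha_S$, by a union bound over $1/4$-nets of two unit spheres of dimension at most $|S|$.

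For $W_S$ we use decoupling, as in Rudelson and Vershynin (2013). Fix a unit vector $a$, split $S$ in two by fair coin flips, and let $\zeta,\zeta'$ be the sums of $a_i\xi_i$ over the two parts. Then $a^TW_Sa$ is the average of $4\langle\zeta,\zeta'\rangle$ over splits. For each split, $\zeta$ and $\zeta'$ are independent and $\sigma$-sub-Gaussian. With $g\sim N(0,\mathrm{Id}_D)$ and $|t|\le1/(6\sigma^2)$,

$$\mathbb{E}e^{4t\langle\zeta,\zeta'\rangle}\le\mathbb{E}e^{8t^2\sigma^2|\zeta|^2}=\mathbb{E}e^{4t\sigma\langle g,\zeta\rangle}\le\mathbb{E}e^{8t^2\sigma^4|g|^2}\le e^{16t^2\sigma^4D}.$$

Jensen's inequality, Chernoff's bound and a $1/4$-net now give (9).

There are at most $e^{\ell(k)}$ sets of size $k$, and $\ell(k)\ge k$. So with probability at least $1-Ce^{-y}$, (9) holds for all $S$ with $x=(7+y)\ell(|S|)$. It therefore suffices to prove (6) and (7) with $\eta_\lambda(S)$ replaced by $2Q+C(\alpha_S^2+\alpha_S'^2+\|W_S\|)$.

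For $i\in S$ we have $|\tau_i|\le1+2\alpha_S\le2+\alpha_S^2$. By (8), the left side of (6) is at most $2\alpha_S|a^T\mathbf Z_S|+\|W_S\|+2+\alpha_S^2$. The left side of (7) is at most

$$2|\langle P^\perp\mathbf Z_S,\Xi_S\rangle|+Q\big(\|W_S\|+2+\alpha_S^2\big).$$

By the Eckart–Young theorem, $\|F_S\|_F\le\|P^\perp\mathbf Z_S\|_F$. The matrix $P^\perp\mathbf Z_S-F_S$ has rank at most $2Q$, and its rows lie in the row space of $\mathbf Z_S$. Hence

$$|\langle P^\perp\mathbf Z_S,\Xi_S\rangle|\le\big(\alpha_S'+2\sqrt{2Q}\,\alpha_S\big)\|P^\perp\mathbf Z_S\|_F.$$

In both cases we finish with the inequality $2xy\le x^2/2+2y^2$. $\square$

### 3.2 Local Charts

From now on $\lambda=\lambda(\mathbf Z)$. Both $\mathbf Z$ and $\widehat{\mathbf Z}$ satisfy (6) and (7) with this $\lambda$.

Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $K_j=2^{jd}$ dyadic cubes of side $r_j=2^{-j}$. Since $\ell$ is concave and increasing on $[0,M]$, any collection of at most $K_j$ disjoint index sets satisfies

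$$\sum_S\eta_\lambda(S)\le M\epsilon_j^2,\qquad\text{where }\ \epsilon_j^2=\frac{2QK_j}{M}+\lambda\log(eK_j)+\lambda\sqrt{\frac{DK_j\log(eK_j)}{M}}.\tag{10}$$

The fitted surface may be far from the true one. We show that on each cube it is nevertheless correct up to a linear map.

**Lemma 2.** *For each $j$ there are $D\times D$ matrices $B_I$, $I\in\mathcal D_j$, with $\|B_I\|\le\sqrt3$ and the following property. Define $\psi_j=B_I\widehat\phi$ on $I$, let $e_{j,i}=Z_i-\psi_j(\widehat u_i)$, and let $E_I$ have rows $e_{j,i}$ for $\widehat u_i\in I$. Then, for a constant $C_1$,*

$$\sum_{I\in\mathcal D_j}\|E_I\|^2\le4M\epsilon_j^2,\qquad \big|\{i:|e_{j,i}|>C_1r_j^\beta\}\big|\le CM\epsilon_j^2r_j^{-2\beta}.\tag{11}$$

*Proof.* Let $S=\{i:\widehat u_i\in I\}$, and take $B_I=0$ if $S$ is empty. Applying (6) to both configurations gives

$$\mathbf Z_S\mathbf Z_S^T\preceq3\widehat{\mathbf Z}_S\widehat{\mathbf Z}_S^T+4\eta_\lambda(S)\,\mathrm{Id}.$$

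If $AA^T\preceq FF^T$, then $A=FT$ for some $T$ with $\|T\|\le1$ (Douglas, 1966). Take $F=\big[\sqrt3\,\widehat{\mathbf Z}_S,\ 2\eta_\lambda(S)^{1/2}\mathrm{Id}\big]$. We obtain $\mathbf Z_S=\widehat{\mathbf Z}_SB_I^T+E_I$ with $\|B_I\|\le\sqrt3$ and $\|E_I\|^2\le4\eta_\lambda(S)$. The first claim follows from (10).

Now let $S$ be any index set. Let $P$ project $\mathbb{R}^S$ onto the vectors $(p(U_i))_{i\in S}$, where $p$ is a polynomial of degree less than $\beta$ on each cube of $\mathcal D_j$. Define $\widehat P$ in the same way from the $\widehat u_i$. Each projection is block diagonal, with at most $K_j$ blocks of rank at most $Q$. By Taylor's theorem,

$$\|P^\perp\mathbf Z_S\|_F^2+\|\widehat P^\perp\widehat{\mathbf Z}_S\|_F^2\le C|S|r_j^{2\beta}.$$

Sum (7) over the blocks of $P$, then over the blocks of $\widehat P$, and subtract. The $\tau_i'$ cancel. Doing this for $\mathbf Z$ gives the first inequality below, and doing it for $\widehat{\mathbf Z}$ gives the second:

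$$\tfrac12\|\widehat P^\perp\mathbf Z_S\|_F^2-\tfrac32\|P^\perp\mathbf Z_S\|_F^2-2M\epsilon_j^2\ \le\ \mathrm{tr}\big((P-\widehat P)H_S\big)\ \le\ \tfrac32\|\widehat P^\perp\widehat{\mathbf Z}_S\|_F^2+2M\epsilon_j^2.$$

Thus $\|\widehat P^\perp\mathbf Z_S\|_F^2\le C|S|r_j^{2\beta}+8M\epsilon_j^2$. Splitting the matrix of residuals by $\widehat P$ and $\widehat P^\perp$, we get

$$\sum_{i\in S}|e_{j,i}|^2\le Q\sum_I\|E_I\|^2+2\|\widehat P^\perp\mathbf Z_S\|_F^2+6\|\widehat P^\perp\widehat{\mathbf Z}_S\|_F^2\le C_0|S|r_j^{2\beta}+CM\epsilon_j^2.$$

Take $C_1^2=2C_0$ and $S=\{i:|e_{j,i}|>C_1r_j^\beta\}$. The term $C_0|S|r_j^{2\beta}$ can then be absorbed on the left, which proves the second claim. $\square$

### 3.3 Multiscale Bias Correction

The residuals at level $j$ may have length $r_j^\beta$. By (11), however, their component in any one direction per cube has size only $\epsilon_j$. We exploit this by splitting $\nabla f$ into scales and pairing each scale with its own chart.

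Put $\delta_k=r_k^{\beta+s-1}$. Let $\mathcal V_k$ be the space of piecewise polynomials of degree at most $2\beta$ on the dyadic partition whose side $h_k$ satisfies $\delta_k^{1/s}/2<h_k\le\delta_k^{1/s}$. This partition refines $\mathcal D_k$, and $\dim\mathcal V_k\le C\delta_k^{-d/s}$.

We identify a function on $[0,1]^d$ with its vector of values at $\widehat u_1,\ldots,\widehat u_M$. Write $\|g\|_M^2=M^{-1}\sum_ig_i^2$ and $\mathbf f=(f(Z_i))_{i\le M}$. Let $[\,\cdot\,]_a$ denote coordinatewise truncation to $[-a,a]$. Given $p_k\in\mathcal V_k$, define

$$G_{-1}=0,\qquad G_k=G_{k-1}+[\,p_k-G_{k-1}]_{A\delta_k}.\tag{12}$$

**Lemma 3.** *There is a constant $A=A(d,s,\beta)$ such that, for every $J\ge0$, some choice of $p_0,\ldots,p_J$ gives*

$$\|G_J-\mathbf f\|_M\le C\Big(\delta_J+\sum_{j=0}^Jr_j^{s-1}\epsilon_j\Big).\tag{13}$$

*Proof.* On each $I\in\mathcal D_j$, the function $f\circ\psi_j$ has bounded $C^s$ norm and $(\nabla f)\circ\psi_j$ has bounded $C^{s-1}$ norm. On $I$, let $w_j$ be the Taylor polynomial of $(\nabla f)\circ\psi_j$ of degree $\lceil s\rceil-2$ at the center of $I$. Put $w_{-1}=0$ and $q_j=w_j-w_{j-1}$, and define

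$$g_k=f\circ\psi_k+\sum_{j=0}^k\langle q_j,\psi_j-\psi_k\rangle.\tag{14}$$

This is a compensated sum of the kind used in rough integration (Gubinelli, 2004).

Fix $i$, evaluate all functions at $\widehat u_i$, and let $\kappa_k=f(Z_i)-f(\psi_k)-\langle w_k,e_{k,i}\rangle$. Since $\psi_j-\psi_k=e_{k,i}-e_{j,i}$ and $\sum_{j\le k}q_j=w_k$,

$$f(Z_i)-g_k=\kappa_k+\sum_{j=0}^k\langle q_j,e_{j,i}\rangle.\tag{15}$$

Call $i$ *$k$-good* if $|e_{j,i}|\le C_1r_j^\beta$ for all $j\le k$. Suppose that $i$ is $k$-good and $j\le k$. The gradient of $f$ is Hölder of order $\min(s-1,1)$, and $\beta\min(s-1,1)\ge s-1$. Therefore $|\nabla f(z)-w_j|\le Cr_j^{s-1}$ for every $z$ on the segment from $\psi_j$ to $Z_i$. Integrating along the segment, and comparing $w_j$ and $w_{j-1}$ with $\nabla f(Z_i)$, gives

$$|\kappa_j|\le C\delta_j,\qquad|q_j|\le Cr_j^{s-1}.\tag{16}$$

By (15) and (16), $|g_k-g_{k-1}|\le C\delta_k$ at $k$-good points when $k\ge1$. Also $|g_0|\le1$.

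On each cube of side $h_k$, replace $f\circ\psi_k$ and $\psi_j-\psi_k$ in (14) by their Taylor polynomials of degrees $\lceil s\rceil-1$ and $\lceil\beta\rceil-1$. This defines $p_k\in\mathcal V_k$. At $k$-good points, since $1<s\le\beta$,

$$|p_k-g_k|\le Ch_k^s+Ch_k^\beta\sum_{j\le k}|q_j|\le C\delta_k.$$

Hence $|p_k-p_{k-1}|\le A\delta_k$ at these points for a suitable constant $A$, where $p_{-1}=0$. By induction, $G_k=p_k$ at every $k$-good point. At all points, (12) gives $|G_J-G_k|\le C\delta_k$ for $-1\le k\le J$.

On $I\in\mathcal D_j$, the polynomial $q_j$ takes its values in the span of its coefficients, a subspace of $\mathbb{R}^D$ of dimension at most $Q$. For $\widehat u_i\in I$, let $\pi_{j,i}$ be the length of the projection of $e_{j,i}$ onto this subspace. By (11), $\sum_i\pi_{j,i}^2\le4QM\epsilon_j^2$.

Let $k(i)$ be the largest $k\le J$ for which $i$ is $k$-good, with $k(i)=-1$ if there is none. Then (15) and (16) yield

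$$|f(Z_i)-G_J(\widehat u_i)|\le C\delta_{k(i)}+C\sum_{j=0}^Jr_j^{s-1}\pi_{j,i}.\tag{17}$$

For $0\le j\le J$, (11) shows that at most $CM\epsilon_j^2r_j^{-2\beta}$ indices have $k(i)=j-1$. So

$$\frac1M\sum_i\delta_{k(i)}^2\le\delta_J^2+C\sum_{j=0}^Jr_j^{2(s-1)}\epsilon_j^2.$$

The result follows from (17) and the triangle inequality. $\square$

### 3.4 Using the Labels

**Lemma 4.** *There is a finite set $\mathcal G\subset\mathbb{R}^M$, determined by $J$ and the $\widehat u_i$, such that $\log|\mathcal G|\le C\delta_J^{-d/s}$ and every $G_J$ of the form (12) is within $2\delta_J$ of $\mathcal G$ in $\|\cdot\|_M$.*

*Proof.* Haussler (1995) shows that a class of $[0,1]$-valued functions of pseudo-dimension $v$ has an $\varepsilon$-net of size at most $e(v+1)(2e/\varepsilon)^v$ in $L_1$ of any probability measure. Such a net is a $\sqrt\varepsilon$-net in $L_2$.

For fixed $G$, the class $\{[p-G]_{A\delta_k}:p\in\mathcal V_k\}$ has pseudo-dimension at most $\dim\mathcal V_k$. It therefore has a net of radius $2^{k-J}\delta_J$ whose log cardinality is at most $C\delta_k^{-d/s}(J-k+1)$.

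Build $\mathcal G$ by starting from $0$ and applying these nets for $k=0,\ldots,J$ in turn. The map $G\mapsto G+[p-G]_a$ is 1-Lipschitz in each coordinate, so the radii add up to at most $2\delta_J$. The log cardinalities add up to at most $C\delta_J^{-d/s}$. $\square$

Truncate the elements of $\mathcal G$ to $[-1,1]$, which does not increase their distance from $\mathbf f$. Let $\mathcal L$ be the set of positions of the first $n'=\lceil n/2\rceil$ labeled points. Let $\widehat g$ minimize $\sum_{i\in\mathcal L}(Y_i-g_i)^2$ over $\mathcal G$. The estimate is the coordinate of $\widehat g$ at the query.

*Proof of Theorem 1.* Condition on the ordered pairs $(U_i,\xi_i)$, which determine $\mathcal G$. Then $\mathcal L$ is a uniformly random set of size $n'\le M/2$, and the query is uniform on its complement. So the conditional risk is at most $2\mathbb{E}\|\widehat g-\mathbf f\|_M^2$.

Let $\Lambda(g)=\sum_{i\in\mathcal L}\big((Y_i-g_i)^2-(Y_i-\mathbf f_i)^2\big)$. Hoeffding's lemma and Maclaurin's inequality give

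$$\mathbb{E}e^{-\Lambda(g)/4}\le\mathbb{E}\prod_{i\in\mathcal L}e^{-(g_i-\mathbf f_i)^2/8}\le\Big(\frac1M\sum_ie^{-(g_i-\mathbf f_i)^2/8}\Big)^{n'}\le e^{-n'\|g-\mathbf f\|_M^2/16}.$$

Summing over $\mathcal G$ shows that $\mathbb{E}\exp\big(n'\|\widehat g-\mathbf f\|_M^2/16-\Lambda(\widehat g)/4\big)\le|\mathcal G|$. Also $\mathbb{E}\Lambda(\widehat g)\le n'\min_{g\in\mathcal G}\|g-\mathbf f\|_M^2$. By Jensen's inequality,

$$\mathbb{E}\|\widehat g-\mathbf f\|_M^2\le4\min_{g\in\mathcal G}\|g-\mathbf f\|_M^2+\frac{16\log|\mathcal G|}{n'}.$$

Now apply Lemmas 3 and 4, and remove the conditioning by Minkowski's inequality and Lemma 1. Since $K_J\le\delta_J^{-d/s}$ and $\sum_jr_j^{s-1}\sqrt{j+1}<\infty$, we obtain

$$\overline R\le C\Big(\frac{\delta_J^{-d/s}}{n}+\delta_J^2+\sigma^2+\Gamma^2\Big),\qquad\Gamma=\Big(\frac{\sigma^4D}{N}\Big)^{1/4}\sum_{j=0}^Jr_j^{s-1-d/4}(j+1)^{1/4}.\tag{18}$$

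We may assume $\nu L<1$, since otherwise the estimator $0$ satisfies (5). Let $J$ be the largest integer with $\delta_J^2\ge\max\{\rho_n,(\nu L)^\gamma\}$. The first two terms of (18) are then of the required order, and $J+1\le C\log(e/\nu)$.

If $d\le4(s-1)$, then $\Gamma^2\le C(\nu L)^{1/2}$. If $d>4(s-1)$, the last term dominates the sum, and our choice of $J$ gives $\nu L\le r_J^{4\beta+d}$. Then $\Gamma\le C(\nu L)^{1/4}r_J^{s-1-d/4}\le C\delta_J$. $\square$

Letting $n=N\to\infty$ in (4) and (5) shows that every model satisfying NM has

$$\mathbb{E}\big(m(X)-f(Z)\big)^2\le C\sigma^2.\tag{19}$$

## 4 Lower Bounds

We now show that all three terms are necessary. The last one is already forced by isotropic Gaussian noise around two nearby sheets. The next lemma measures how hard it is to read a displacement along a poorly known direction.

**Lemma 5.** *Let $\theta$ be uniform on $\{\pm p^{-1/2}\}^p$, and let $g,g'$ be independent standard normal vectors. Let $P_t$ be the law of $(\mu\theta+g,\ t\theta+g')$. If $|t|,|t'|\le T$, then*

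$$\mathrm{TV}(P_t,P_{t'})\le C|t-t'|\sqrt{(\mu^2+T^2)/p}.$$

*Proof.* The $p$ coordinate pairs $(x,y)$ are independent. The score of one pair with respect to $t$ is

$$p^{-1/2}\,y\tanh\big(p^{-1/2}(\mu x+ty)\big)-t/p.$$

If $\mu^2+t^2\le p$, then $x$ and $y$ have bounded fourth moments, so the variance of the score is at most $p^{-2}\mathbb{E}\,y^2(\mu x+ty)^2\le C(\mu^2+t^2)/p^2$. In every case the total Fisher information $\mathcal I(t)$ is at most $1$, its value when $\theta$ is observed. Thus $\mathcal I(t)\le C(\mu^2+t^2)/p$. Finally, the total variation distance is at most the integral of $\frac12\sqrt{\mathcal I}$ between $t$ and $t'$. $\square$

**Theorem 2.** *Under NM,*

$$R\ge c\big(\rho_n+\sigma^2+\nu^\gamma\big).\tag{20}$$

*Proof.* Throughout, $Y\in\{\pm1\}$. We choose a small constant $a\le1$, and then a small constant $a'$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(0,1)^d$, and equal to one on $[1/4,3/4]^d$. When $1/r$ is an integer, let $\chi_k$ be its rescaled copies on the $r^{-d}$ grid cubes of side $r$.

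*The first term.* Let $u_0$ be the center of the cube, and let $\phi(u)=a(u-u_0)$, padded with zeros. Take $U$ uniform and $\xi=0$. The design is then known, so the unlabeled data carry no information. Assouad's lemma, applied to $f\circ\phi=a'r^s\sum_k\pm\chi_k$ with $r\asymp n^{-1/(2s+d)}$, gives the classical bound $R\ge c\rho_n$ (Stone, 1982).

*The second term.* Keep this $\phi$, and let $f(z)=a'\sin z_1$. Put $h=a\sigma/4$, choose distinct $x_1,\ldots,x_N\in[2h,3h]$, and draw independent signs $\omega_1,\ldots,\omega_N$ as the unknown parameter. Let $v$ be the first coordinate vector.

With probability $1/2$, an observation has $U$ uniform and $\xi=0$. Otherwise we pick $k$ uniformly, set $Z=\omega_khv$, and set $X=\pm x_kv$ with probabilities $(1\pm\omega_kh/x_k)/2$. The noise is centered given $U$ and has length at most $\sigma$, so (2) holds. Moreover $m(\pm x_kv)=a'\omega_k\sin h$.

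With probability at least $1/4$, the query has an index $k$ that does not occur in the sample. The posterior probability that $\omega_k=1$ then lies in $[1/4,3/4]$. Hence $R\ge c\sigma^2$.

*The third term.* Let $p=D-d\ge D/(d+1)$, and draw independent directions $\theta_k$ as in Lemma 5. For each observation, let $V$ be uniform on $[0,1]^d$, let $\omega$ be a random sign, and let $\xi\sim N(0,\sigma^2\mathrm{Id})$. For $0<\Delta\le ar^\beta$, define

$$Z=\Big(aV,\ \omega\Delta\sum_k\chi_k(V)\theta_k\Big),\qquad f(x,y)=a'r^s\sum_k\chi_k(x/a)\sin\frac{\langle\theta_k,y\rangle}{r}.\tag{21}$$

To write $Z=\phi(U)$, take $U=((V_1+1+\omega)/3,V_2,\ldots,V_d)$ and join the two sheets by a smooth cutoff in $U_1$. The bumps have disjoint supports, so (2) holds.

Since $|\theta_k|=1$, the value $f(Z)$ depends only on $(V,\omega)$. With probability at least $2^{-d}$, the query has $\chi_k(V)=1$ for some $k$. In that case $f(Z)$ has sign $\omega$ and size at least $cr^{s-1}\Delta$.

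Reveal all the $(V_i,\omega_i)$ in the sample, and reveal $V$ for the query. The labels are now uninformative. A sufficient statistic for $\theta_k$ in the sample is $\mu\theta_k+g$, where $\mu^2=\Delta^2\sigma^{-2}\sum_i\chi_k(V_i)^2$. The query provides $t\theta_k+g'$ with $t=\omega\Delta/\sigma$. If $Nr^d\ge1$, Lemma 5 bounds the expected total variation distance between the cases $\omega=\pm1$ by

$$C\frac{\Delta^2}{\sigma^2}\sqrt{\frac{Nr^d+1}{p}}\le C\Delta^2\sqrt{\frac{r^d}{\nu}}.$$

This is at most $1/2$ when $\Delta^4r^d\le a^4\nu$. Le Cam's two point bound then gives $\overline R\ge cr^{2(s-1)}\Delta^2$.

Taking $r=1$ and $\Delta=a\nu^{1/4}$ gives $\overline R\ge c\nu^{1/2}$. Taking $1/r=\lceil\nu^{-1/(4\beta+d)}\rceil$ and $\Delta=ar^\beta$ gives

$$\overline R\ge cr^{2(\beta+s-1)}\ge c\nu^{2(\beta+s-1)/(4\beta+d)}.$$

This last bound also holds if $Nr^d<1$, because then $r^{2(\beta+s-1)}\le n^{-2s/d}\le\rho_n$. So $\overline R\ge c\nu^\gamma$. By (4), (19) and the second term, $\overline R\le R+C\sigma^2\le CR$. $\square$

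The two choices of $r$ explain the elbow. A gap between the sheets is harder to detect when its direction changes from cube to cube, but a smooth $f$ can then respond to it only with slope $r^{s-1}$. The first effect is the stronger one exactly when $d>4(s-1)$.

Theorems 1 and 2 also determine when unlabeled data help.

**Corollary.** *(i) If $\sigma^2D\le1$, then $R\asymp\rho_n+\sigma^2$ for every $N\ge n$. (ii) If $\sigma^4D\ge n$ and $N=n$, then $R\ge c$. (iii) If $\sigma^2\le\rho_n$, then a sample size of order*

$$N=n+\sigma^4D\,\rho_n^{-1/\gamma}$$

*is necessary for $R=O(\rho_n)$. It is also sufficient, up to a power of $\log n$ when $d\ge4(s-1)$.*

*Proof.* Parts (ii) and (iii) follow directly from (5) and (20). For (i), put $x=\max\{\rho_n,\sigma^2\}$. Then $\nu\le\sigma^2/n\le x^{2+d/(2s)}$. Since $\gamma(2+d/(2s))>1$, we get $(\nu L)^\gamma\le Cx$. $\square$

For example, take $\sigma^2=\rho_n$ and $D=\lceil n\rho_n^{-2}\rceil\le n^3$. No supervised estimator is then uniformly consistent, whereas polynomially many unlabeled points give the rate of a known, noiseless manifold.

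## 5 The Separation Assumption

Assumption SEP adds to NM the conditions

$$|\phi(u)-\phi(u')|\ge b|u-u'|,\qquad\mathbb{P}(U\in B)\ge b\,\mathrm{vol}(B)\tag{22}$$

for all $u,u'$ and all measurable $B\subset[0,1]^d$. Let $R_b$ be the minimax risk $R$ over this smaller class. In this section constants may also depend on $b$.

We use a spectral estimator with two constants, $k$ and $C_2$, which are fixed in the proof. Form $H$ as in Section 3.1, let $V$ hold eigenvectors for its $k$ largest eigenvalues, and let $T_i\in\mathbb{R}^k$ be the rows of $M^{-1/2}HV$. Choose $J$ with $r_J\asymp n^{-1/(2s+d)}$. For each $0\le j\le J$, retain the $C_2K_j$ dyadic cubes of side $r_j$ in $\mathbb{R}^k$ that contain the most $T_i$. Group the points by the smallest retained cube that contains them.

Let $\mathcal V\subset\mathbb{R}^M$ consist of the vectors that are polynomials in $T_i$ of degree less than $s$ on each group, and zero at ungrouped points. Let $P$ project $\mathbb{R}^{n+1}$ onto the restriction of $\mathcal V$ to the labeled points and the query. If the query has index $i$, predict $\sum_{l\ne i}P_{il}Y_l$, truncated to $[-1,1]$. This is a variant of the leave-one-out rule of Forster and Warmuth (2002).

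**Theorem 3.** *For every sufficiently small fixed $b>0$,*

$$R_b\asymp\rho_n+\sigma^2+\nu,\tag{23}$$

*and the spectral estimator attains this rate.*

*Proof.* For the upper bound we may assume that $\nu<1$ and $M>k$. Let $\zeta=\|H-\mathbf Z\mathbf Z^T\|/M$. With $S$ the set of all indices, (8) gives $M\zeta\le4\sqrt M\alpha_S+\|W\|+1$. By (9),

$$\mathbb{E}\zeta^2\le C(\sigma^2+\nu+M^{-2}).$$

Put $B=M^{-1/2}V^T\mathbf Z$. Then $\|B\|\le1$ and

$$\sum_i|T_i-BZ_i|^2\le kM\zeta^2.\tag{24}$$

We first show that $B$ does not collapse the surface. Let $v$ be a unit vector in the direction of some chord $\phi(u)-\phi(u')$. By (22), the gradient of $\langle v,\phi\rangle$ has length at least $b$ somewhere. This gradient is Hölder continuous, so $|\langle v,\phi\rangle|\ge c$ throughout some cube of a fixed grid. With probability at least $1-C/M$, every cube of this grid contains at least half its expected number of the $U_i$. Then $|\mathbf Zv|^2\ge c_0M$ for all such $v$. By Weyl's inequality and $\mathrm{tr}(\mathbf Z\mathbf Z^T)\le M$,

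$$\|(\mathrm{Id}-VV^T)\mathbf Z\|^2\le\frac{M}{k+1}+2M\zeta.$$

Take $k=\lceil4/c_0\rceil$. Outside an event of probability $C(M^{-1}+\mathbb{E}\zeta^2)$, we have $|Bv|^2\ge c_0/2$ for all chords. That event contributes an acceptable amount to the risk, and we work on its complement.

The map $\Psi=B\phi$ is now bi-Lipschitz. Consequently $f\circ\phi=g\circ\Psi$ for some $g:\mathbb{R}^k\to\mathbb{R}$ with $\|g\|_{C^s}\le C$. To see this, extend $\Psi$ and $f\circ\phi$ to $C^s$ maps on $\mathbb{R}^d$. Near a point of the image, let $\pi$ be the projection onto the tangent space, and use $f\circ\phi\circ(\pi\Psi)^{-1}\circ\pi$. The inverse function theorem and the lower Lipschitz bound make this formula valid on a ball of fixed radius. A partition of unity combines boundedly many such functions.

For a suitable integer $C_2$, the $r_j$-neighborhood of $\Psi([0,1]^d)$ meets at most $C_2K_j$ dyadic cubes of side $r_j$. By (24), the retained cubes of level $j$ therefore miss at most $kM\zeta^2r_j^{-2}$ points. Replacing $g$ by a Taylor polynomial on each group gives

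$$\min_{v\in\mathcal V}\|v-\mathbf f\|_M^2\le C\Big(r_J^{2s}+\zeta^2+\zeta^2\sum_{j=0}^Jr_j^{2s-2}\Big)\le C(\rho_n+\zeta^2).$$

The $n+1$ indices used by $P$ form a uniformly random set, and the query is uniform within it. Before truncation, the vector of leave-one-out predictions is $PY-(P_{ii}Y_i)_i$. Its expected squared distance from the restriction of $\mathbf f$ is at most $3|P^\perp\mathbf f|^2+6\,\mathrm{tr}P$. The conditional risk is thus at most

$$3\min_{v\in\mathcal V}\|v-\mathbf f\|_M^2+\frac{6\dim\mathcal V}{n+1}.$$

Since $\dim\mathcal V\le CK_J\le Cn\rho_n$, the upper bound follows.

For the lower bound, the first two constructions in Theorem 2 satisfy (22) when $b$ is small. For the third term, take $U$ uniform, Gaussian noise, and $\theta$ as in Lemma 5 with $p=D-d+1$. Let

$$Z=a(U_2,\ldots,U_d,\ U_1\theta),\qquad f(x,y)=a'\sin\langle\theta,y\rangle.\tag{25}$$

Reveal all the $U_i$ in the sample, and reveal $U_2,\ldots,U_d$ for the query. Lemma 5 applies with $\mu^2\le N/\sigma^2$ and $t=aU_1/\sigma$. The cases $U_1=u$ and $U_1=u+h$ are at total variation distance at most $Ch/\sqrt\nu$, while their values of $f(Z)$ differ by at least $ch$.

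Choose $h$ comparable to a small multiple of $\sqrt\nu$, with $1/(2h)$ an integer. Partition $[0,1)$ into pairs $\{u,u+h\}$ and reveal the pair that contains $U_1$. Le Cam's bound gives risk at least $c\nu$ for estimating $f(Z)$. As before, (4) and (19) transfer this to $R_b$. $\square$

Neither of our estimators needs to locate the surface in $\mathbb{R}^D$, and doing so may be impossible. In example (25), the posterior mean of $\theta$ given the revealed sample has expected squared length at most $\mu^2(\mu^2+p)/p^2$, which tends to zero if $N\ll\sigma^2D$. For small $\sigma$, this is compatible with a sample size large enough to attain the noiseless rate. Even et al. (2024) observe the analogous fact for cluster centers.

## 6 Conclusion

The manifold assumption can account for the value of unlabeled data once noise is part of the model. The labeled sample size is governed by the intrinsic dimension, and the ambient dimension can be charged entirely to the unlabeled sample. The negative conclusion of Lafferty and Wasserman (2007) remains valid when $\sigma^2D$ is bounded. It fails when $\sigma$ is small and $\sigma^4D$ exceeds the number of labels.

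Some questions remain. We have not decided whether the logarithmic factor for $d\ge4(s-1)$ is necessary, or whether the exponent $\gamma$ can be attained in polynomial time. We have treated only $1<s\le\beta$, with the parameters known. Finally, our proof that $R\ge c\sigma^2$ uses non-Gaussian noise. If the noise is known to be Gaussian and $\sigma^2$ is the dominant term, then $m$ may be estimable more accurately than $f(Z)$.
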